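# When to Commit Is Undecidable in AI-Assisted Decision-Making under Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI that recommends diagnostic tests also determines what a doctor learns. With independent features, it is optimal to repeat one set of tests, which can be found by sorting. With correlated features, recent work shows that optimal policies generically explore and then commit, proves NP-hardness, and leaves the length of exploration open. We prove that the infinite-horizon problem is undecidable. This holds for Gaussian features, squared loss, and geometric learning, at every rational discount factor in $(0,1)$ and every rational learning rate.

With one test per round, there is a fixed prediction task for which no algorithm can decide, from the human's initial errors, whether optimal policies ever commit. When they do commit, no computable function bounds the time this takes. With three tests per round and a covariance matrix arbitrarily close to the identity, the optimal policies of a fixed task can encode any nonempty effectively closed set of binary sequences. In that regime, some rational instances have no computable optimal policy, and it is undecidable whether exploration has any benefit. Our instances use exact ties and a large fixed number of features, and our results concern exact optimality.

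## 1 Introduction

Decision-support systems affect both today's decision and the expertise behind tomorrow's. An AI that selects tests for a doctor controls which results the doctor gains experience with. Noti et al. [2025] formalize this tradeoff and solve it for $n$ independent features: a stationary policy is optimal, and it can be computed in $O(n\log n)$ time.

Guan et al. [2026] allow correlated features, which the human uses to impute the tests that were not run. They show that stationary policies can then perform arbitrarily poorly. They also show that, barring ties, an optimal policy settles on one set of tests after some finite time $T_d$. Their proof does not determine $T_d$, and they leave its characterization open. Their NP-hardness result concerns choosing many tests in a single round, so it does not explain the difficulty that comes from learning. In particular, it leaves room for an exact algorithm that bounds $T_d$ and then runs dynamic programming up to that horizon.

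We prove that no such algorithm exists. Correlation allows the human's coefficient errors to act as the memory of a computer, and minimizing prediction loss forces the AI to run the program. This happens although the human is as simple as the model permits: showing a feature multiplies its error by a constant, and nothing is ever forgotten.

To illustrate, suppose a hospital orders one test per patient and asks when an optimal assistant will finish training a new doctor. The hospital knows the distribution of test results, the true coefficients, and the doctor's beliefs and learning rate. For the task we construct, answering this question for every doctor would solve the halting problem. At discount factor $0.99$ and learning rate $1.1$, values used in the experiments of Guan et al., all pairwise correlations in this task can be arbitrarily close to $0.1$.

For Gaussian features, squared loss, and geometric learning, we make three contributions:

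1. Prove that commitment is undecidable and that $T_d$ has no computable bound, even for a fixed task with one test per round.
2. Characterize the possible sets of optimal policies. They are always nonempty and effectively closed, and with three tests per round they encode every such set under arbitrarily weak correlation.
3. Prove that, with three tests per round and arbitrarily weak correlation, it is undecidable whether a stationary policy is optimal, or whether any policy has loss below a given threshold.

## 2 Model and Problem Setup

We use the Gaussian model of Guan et al. [2026] with their geometric learning curve.

### 2.1 Model

A *task* consists of a positive definite covariance matrix $\Sigma$ and coefficients $a\in\mathbb R^n$. Each round draws features $x\sim\mathcal N(0,\Sigma)$. The label is $a^\top x$ plus independent mean-zero noise, whose variance $\sigma^2$ is any fixed rational number.

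In round $t$, the AI shows a set $S_t\subseteq[n]$ with $|S_t|\le k$. The human predicts $\hat a^\top\mathbb E[x\mid x_{S_t}]$ using their current coefficients $\hat a$. Write $e=a-\hat a$ for the human's error. For a learning rate $\alpha>1$, let $\lambda=1/\alpha$. Each showing of feature $i$ multiplies $e_i$ by $\lambda$ after the round, which is the learning curve $\phi(m)=\alpha^{-2m}$.

Let $v=\Sigma a$. Orthogonal projection onto the observed features gives the expected squared loss

$$
\mathcal L(S,e)=\sigma^2+a^\top\Sigma a-v_S^\top\Sigma_{SS}^{-1}v_S+(\Sigma e)_S^\top\Sigma_{SS}^{-1}(\Sigma e)_S. \tag{1}
$$

This is Proposition D.1 of Guan et al., rearranged. Because errors evolve deterministically, we identify a policy with its sequence $\pi=(S_t)_{t\ge0}$. The AI minimizes

$$
J(\pi)=\sum_{t\ge0}\delta^t\mathcal L(S_t,e^{(t)}).
$$

A policy *commits* if $S_t$ is eventually constant, and $T_d$ is the first round of its constant suffix. It is *stationary* if $T_d=0$.

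Throughout, we fix arbitrary rational numbers $\delta\in(0,1)$, $\alpha>1$, and $\varepsilon\in(0,1)$. Matrix norms are spectral norms.

### 2.2 Warm Up: A Correlation Level at Which Learning Effects Cancel

Let $\Sigma(\rho)$ have ones on the diagonal and $\rho$ elsewhere, and define

$$
\rho_0=\frac{1-\delta}{1-\delta/\alpha}\in(0,1).
$$

Suppose $k=1$, and one feature with a large error is never worth testing. By (1), the remaining errors then affect the loss of test $i$ mainly through a term proportional to $(\Sigma e)_i$. At correlation $\rho_0$, this term favors no policy.

**Proposition 2.1 (Cancellation).** *For every sequence of single tests $i_0,i_1,\ldots$,*

$$
\sum_{t\ge0}\delta^t\bigl(\Sigma(\rho_0)e^{(t)}\bigr)_{i_t}=\frac{\mathbf 1^\top e^{(0)}}{1-\delta\lambda}.
$$

Indeed, $(1-\delta\lambda)(\Sigma(\rho_0)e^{(t)})_{i_t}=\mathbf 1^\top e^{(t)}-\delta\mathbf 1^\top e^{(t+1)}$, so the sum telescopes. An arbitrarily small symmetric perturbation of $\Sigma(\rho_0)$ can therefore control the optimal policy. We next use such a perturbation to encode a computer.

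## 3 Exploration Length Has No Computable Bound

Fix a counter machine $U$ for which halting on input $w\in\mathbb N$ is undecidable [Minsky, 1967].

**Theorem 3.1 (Commitment encodes halting).** *Let $k=1$. There are a task $(\Sigma,a)$ and a computable map $w\mapsto e^{(0)}(w)\in\mathbb Q^n$ with the following properties. The matrix $\Sigma$ is rational, $\|\Sigma-\Sigma(\rho_0)\|\le\varepsilon$, and $a$ has real algebraic entries. From initial errors $e^{(0)}(w)$:*

1. *If $U$ does not halt on $w$, then no optimal policy commits.*
2. *If $U$ halts on $w$ after $\tau$ steps, then every optimal policy commits, with $\tau\le T_d<\infty$.*

*Both conclusions extend to every budget $k$ by adding $k-1$ independent features.*

**Corollary 3.2.** *For this task, no algorithm decides from rational initial errors whether optimal policies commit. No computable function of those errors bounds $T_d$ on all inputs where every optimal policy commits.*

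For the second claim, such a bound would tell us how long to run $U$ before concluding that it never halts. Thus the transition time of Guan et al. has no computable upper bound in general, however loose.

The main obstacle is that errors only shrink, and each round changes only one of them. We store an integer in a group of features that must be shown in cyclic order, which we call a *ring*. The integer is the ring's lag behind a separate group of control features. Advancing a ring costs essentially only time, and advancing it out of order is penalized.

Control features yield rewards but require the rings to be in specified positions. At certain points, two control features can be shown in either order. One order advances a ring further, while the other pays a cost that depends on a second ring's lag. Choosing the cheaper order executes a conditional decrement, and conditional decrements suffice to simulate $U$. Appendices A.2–A.4 give the proof.

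## 4 Optimal Policies Are Universal under Arbitrarily Weak Correlation

We next ask which structures the set of optimal policies can have. A set of infinite sequences over a finite alphabet is *effectively closed* if an algorithm lists finite strings such that the set consists exactly of the sequences with no listed prefix.

**Proposition 4.1.** *For every rational instance, the set of optimal policies is nonempty and effectively closed.*

This is the only general restriction, once auxiliary rounds are ignored. Mark two tests with the symbols $0$ and $1$. The *trace* of a policy is the sequence of symbols of the marked tests that it shows.

**Theorem 4.2 (Universality).** *Let $k\ge3$. There is a rational task with $\|\Sigma-I\|\le\varepsilon$ and two marked tests such that the following holds. Given an algorithm defining a nonempty effectively closed set $\mathcal C\subseteq\{0,1\}^{\mathbb N}$, one can compute rational initial beliefs for which the trace is a bijection from the optimal policies onto $\mathcal C$. Only one coordinate of the beliefs depends on $\mathcal C$.*

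For example, changing the human's belief about one coefficient can make the unique optimal policy spell out any computable binary sequence.

**Corollary 4.3.** *For every $k\ge3$, there is a rational instance with $\|\Sigma-I\|\le\varepsilon$ in which no optimal policy is computable.*

This follows from Kleene's classical observation that a nonempty effectively closed set can have no computable member [see Jockusch and Soare, 1972]. One example consists of the sequences whose $i$th bit differs from the output of program $i$ on input $i$, whenever that program halts.

Theorem 4.2 needs a different construction from Theorem 3.1, because uncountably many policies may have to tie exactly. We arrange for the total cost of teaching to telescope, leaving only penalties for incorrect computation and rewards for progress. Weak correlations suffice because each teaching step is chosen long before it occurs, so a small cost at the time of the choice can offset it. See Appendices A.5–A.7.

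## 5 Computational Complexity

The same construction settles whether one can recognize the instances in which exploration helps.

**Theorem 5.1 (Undecidability of test selection).** *Let $k\ge3$. There is a fixed rational $\Sigma$ with $\|\Sigma-I\|\le\varepsilon$ for which each of the following is undecidable, given rational $a$ and $\hat a^{(0)}$:*

1. *Does some policy have loss strictly below a given rational threshold?*
2. *Is some stationary policy optimal?*
3. *Does some optimal policy commit?*

At $\Sigma=I$, the first question is decidable and the other two always have answer yes [Noti et al., 2025]. Theorem 5.1 shows that all three become undecidable under arbitrarily weak correlation, in a dimension that depends on $\varepsilon$ and $\delta$. The proof is in Appendix A.7.

## 6 Related Works

**Human-AI Collaboration.** The model is due to Noti et al. [2025] and Guan et al. [2026]. The strongest earlier lower bound we know for it is the latter paper's NP-hardness and no-FPTAS theorem. That theorem uses growing $n$ and $k$ and a human who has nothing to learn. Our results fix $n$ and $k$, so the difficulty comes from learning over time. Guo and Spiess [2026] study the related problem of choosing features to highlight for an individual decision.

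**Bandits with Evolving Rewards.** If each arm's reward depends only on its own state, an index policy is optimal [Gittins, 1979]. With $k=1$, our problem differs only in that an arm's loss also depends on the other arms' counts. We use two known ideas: greedy play is optimal for independently decaying arms [Heidari et al., 2016], and adding a discounted potential difference preserves optimal policies [Ng et al., 1999].

**Undecidability in Planning and Control.** Undecidability is known for partially observed planning [Madani et al., 2003] and for products of matrices [Blondel and Tsitsiklis, 2000]. Bell [2019] proves it for commuting probabilistic automata, using non-diagonalizable matrices to evaluate polynomials. Our system is deterministic and fully observed, with diagonal transitions whose diagonal entries lie in $\{1,\lambda\}$, and all of its costs must come from one covariance matrix. Nachbar and Zame [1996] exhibit computable strategies in discounted repeated games that have no computable best response. There the opponent runs a program, whereas our human only shrinks errors by a constant factor.

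## 7 Discussion

**Limitations.** Our instances are designed, have many features, and rely on exact ties. They are consistent with Corollary D.6 of Guan et al., which gives commitment for almost every $a$. Their truncated dynamic program also still attains any prescribed additive error. We show that these qualifications cannot be removed, and we make no claim about typical clinical data.

**Relaxing Assumptions.** The impossibility results apply to any broader model that contains the Gaussian, geometric case. We do not prove them for a prescribed non-geometric curve, such as a power law. We also leave open whether Theorem 4.2 holds for $k\le2$, and how few features suffice for undecidability.

**Implications for Human-AI Systems.** Running dynamic programming until the selected tests appear to converge is a natural heuristic. By Corollary 4.3, no stopping rule can make it exact on all instances. General guarantees must allow approximation or restrict the instances, and a small value of $\|\Sigma-I\|$ alone is not a sufficient restriction.

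## A Proofs

### A.1 Basic Facts

Losses are bounded along all trajectories, so $J$ is continuous on the compact space of policies and attains its minimum. A policy is optimal exactly when each of its actions attains the Bellman minimum. In particular, every tail of an optimal policy is optimal.

**Exclusion principle.** Suppose the loss is $c_S+g(S,e)$, where $0\le g\le G$ on reachable states. If $c_S>\min_{S'}c_{S'}+G/(1-\delta)$, then no optimal policy uses $S$, because repeating a minimizer from that round onward would be cheaper.

This principle lets us increase the budget. Add independent features with zero error and sufficiently large coefficients. Every optimal policy always shows them, and the remaining choices form the original problem. It therefore suffices to prove Theorem 3.1 for $k=1$ and the other theorems for $k=3$.

A *counter machine* has finitely many control states and nonnegative integer counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. These machines simulate Turing machines [Minsky, 1967]. The input is placed in one counter, and the others start at zero.

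Constants in Appendices A.2–A.4 are unrelated to those in Appendices A.5–A.7.

### A.2 Realizing Symmetric Linear Costs

**Lemma A.1.** *Let $B$ be a rational symmetric $n'\times n'$ matrix, and let $\eta>0$. There are a task on $[n']\cup\{h\}$, a rational $\kappa>0$, and functions satisfying $|\xi_i(z)|\le\eta\|z\|_\infty^2$, with the following properties. The matrix $\Sigma$ is rational and within $\varepsilon$ of $\Sigma(\rho_0)$, and $a$ is algebraic. For $k=1$ and every $z\in[0,1]^{n'}$, the optimal policies from errors $(\kappa z,1)$ are exactly those of this problem: choose $i\in[n']$, pay $(Bz)_i+\xi_i(z)$, and multiply $z_i$ by $\lambda$.*

*Proof.* Let the block of $\Sigma$ on $[n']$ be $\Sigma'=\Sigma(\rho_0)+\mu B$. Set $\Sigma_{ih}=\rho_0\Sigma_{ii}$ and $\Sigma_{hh}=1$. For small rational $\mu>0$, this matrix is positive definite and within $\varepsilon$ of $\Sigma(\rho_0)$. Define $a=\Sigma^{-1}v$ by

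$$
v_h=0,\qquad v_i=\sqrt{\Sigma_{ii}(Y+\rho_0^2\Sigma_{ii})}.
$$

For large rational $Y$, the exclusion principle rules out $\emptyset$ and $\{h\}$, uniformly over $\kappa\le1$ and $z$. Thus $e_h$ remains $1$. By (1), the loss of $\{i\}$ is a constant independent of $i$ plus

$$
2\rho_0\kappa(\Sigma'z)_i+\kappa^2(\Sigma'z)_i^2/\Sigma_{ii}.
$$

By Proposition 2.1, the contribution of $\Sigma(\rho_0)$ to the first term has the same discounted sum under every policy. Remove it and divide by $2\rho_0\kappa\mu$. What remains is $(Bz)_i+\xi_i(z)$, where $\xi_i(z)=\kappa(\Sigma'z)_i^2/(2\rho_0\mu\Sigma_{ii})$. Choose $\kappa$ small enough. ∎

### A.3 Encoding a Counter Machine

A *program* has integer variables $X_1,\ldots,X_D$, some of which are designated as *gates*, and $P\ge2$ lines. Line $p$ is

$$
\text{if }X_{j_p}>0\text{, then decrease }X_{i_p}\text{ by }1\qquad(i_p\ne j_p).
$$

A *pass* executes the lines in order, resets every gate to $-1$, and then adds $2$ to every variable.

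**Lemma A.2.** *There is a program, with initial values computable from $w$, in which all variables remain at least $-2$ and all gates remain in $\{-1,0,1\}$. Let $\tau\le\infty$ be the running time of $U$ on $w$. A distinguished variable $X_Z$ is zero at the start of each of the first $\tau$ passes. If $\tau<\infty$, its value at the start of a pass tends to infinity.*

*Proof.* The non-gate variables are the counters of $U$, an indicator for each control state, and $X_Z$. After halting, freeze $U$ and increase $X_Z$ by one per step. Each step changes each of these variables by some $\Delta_j\in\{-1,0,1\}$, determined by which of them are positive.

Take a circuit of two-input NOR gates that computes the bits $\mathbf 1[2-\Delta_j\ge q]$ for $q=1,2,3$, reading positive values as true. Each gate starts at $1$ and has one decrement line per input. It remains positive exactly when neither input is positive. After evaluating the circuit, use the three output gates for $j$ to decrement $X_j$ exactly $2-\Delta_j$ times. One pass then simulates one step, and the stated bounds hold. ∎

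**Features.** Let $L=3(P+2)$, and let $\ell$ be an integer chosen below. We use three kinds of features.

- Variable $j$ has a *ring* of features $(j,0),\ldots,(j,L-1)$.
- The *control features* form $P+1$ blocks. Block $p\le P$ consists of a pair $c_p,d_p$ followed by $\ell$ *padding* features. Block $P+1$ consists of $\ell$ padding features, the last of which is called $f$.
- There is one *stop feature* $o$.

Write $i\prec i'$ if $i$ precedes $i'$ in the same ring or in the list of control features, except that $c_p$ and $d_p$ are incomparable. Each ring or control feature has a count $m_i$ that increases when it is shown. Put $u_i=\lambda^{m_i}$. Initial counts may be positive, which only changes the initial errors.

A state is *legal* if $m_i-m_{i'}\in\{0,1\}$ whenever $i\prec i'$. While the state stays legal, control features are shown in sweeps that respect $\prec$. The current sweep is $s=m_f$.

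A legal ring is determined by its *position* $N_j=\sum_qm_{j,q}$. It has exactly one legal move, called a *turn*, which increases $N_j$ by one. Also $\sum_qu_{j,q}=\zeta(N_j)$, where

$$
\zeta(Lt+q)=\lambda^t\bigl(L-(1-\lambda)q\bigr)\qquad(t\in\mathbb Z,\ 0\le q<L).
$$

With $\gamma=(1-\lambda)/L$, we have

$$
\zeta(N+L)=\lambda\zeta(N),\qquad\zeta(N+1)\le(1-\gamma)\zeta(N). \tag{2}
$$

**Costs.** The following four costs are added together. The positive rational constants $K,r,H,\theta$ are chosen below.

1. *Order costs.* For each $i\prec i'$, showing $i$ costs $K(u_{i'}-u_i)$, and showing $i'$ costs $K(u_i-\lambda u_{i'})$. These vanish on moves between legal states.
2. *Rewards.* Showing $d_p$ costs $-ru_{d_p}$. Showing any other control feature $c$ costs $-u_c$.
3. *Requirement costs.* In a legal state, showing a control feature costs $H\zeta(N_j)$ for each ring $j$ that fails its requirement in the table below. In addition, if $N_{j_p}\equiv2\pmod3$, showing $d_p$ incurs the *toll* $\theta\delta^{-(2D+1)}\zeta(N_{j_p})/\zeta(3p-2)$.
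4. *Stopping cost.* Showing $o$ costs $Hu_f-\sum_qu_{Z,q}$.

| Control feature | Required ring positions |
|---|---|
| $c_p$ | All $N_j\equiv1\pmod3$ |
| $d_p$ | $N_{i_p}\equiv2\pmod3$, and all other $N_j\not\equiv1\pmod3$ |
| Padding in blocks $1,\ldots,P$ | All $N_j\equiv0\pmod3$ |
| Padding in block $P+1$ | All $N_j\equiv0\pmod3$, and $N_j\equiv-3\pmod L$ for gates |

To express the requirement costs as linear functions of $u$, define

$$
\omega_{j,0}=u_{j,0}-\lambda u_{j,L-1},\qquad\omega_{j,q}=u_{j,q}-u_{j,q-1}\quad(q\ge1).
$$

At position $Lt+q$, the form $\omega_{j,q}$ equals $(1-\lambda)\lambda^t$ and the ring's other forms vanish. Each requirement cost, including the toll, is therefore a nonnegative rational combination of these forms. We use that combination as its definition in all states.

**Constants.** Define

$$
r_0=\frac{\delta^D-\delta^{D+4}+(\delta^{3D+2}-\delta^{3D+5})/(1-\delta)}{\delta^2-\delta^{2D+1}},\qquad
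g=(1-\delta)\delta^{6D}\min\{1,r_0/2\},
$$

and $C=\max\{r_0,L\}$. Make the following choices in order.

- Choose $0<\theta<g/2$ such that $r:=r_0-\theta/(\delta^2-\delta^{2D+1})\ge r_0/2$.
- Choose $\ell>6D$ such that $C\delta^\ell/(1-\delta)\le\theta\gamma/8$.
- Choose $H$ such that $H(\delta\lambda)^{\ell+1}\ge C/(1-\delta)+1$.
- Choose $K$ such that $(1-\delta)K\ge C_R+H/(1-\lambda)$, where $C_R$ is the largest coefficient of a form $\omega_{j,q}$ in a requirement cost.

**Making the costs symmetric.** For a small rational $\eta>0$, set $z_i=u_i$ on rings, $z_c=\eta u_c$ on control features, and $z_o=0$. Write each cost as a linear function of $z$. The ring–ring and control–control coefficients are already symmetric. Copy the control–ring coefficients and the stop row to their transposed positions, obtaining a symmetric matrix $B$.

Copying the stop row changes no cost, since $z_o=0$. The other copies change a ring feature's cost by at most $C'\eta\max_cu_c$, where $C'$ does not depend on $\eta$.

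Apply Lemma A.1 to $B$ and $\eta$. Suppose all control counts are at least $s$, and all rings are legal with $N_j\ge3Ps$. Then all ring counts are at least $s/2-1$, so $\|z\|_\infty^2\le\lambda^{s-2}$ from this state onward. The copies and the terms $\xi_i$ change any continuation's discounted cost by at most $\eta(C'+\lambda^{-2})\lambda^s/(1-\delta)$. We choose $\eta$ so that this *perturbation* is at most

$$
\lambda^s\theta\gamma/8. \tag{3}
$$

### A.4 Optimal Policies Execute the Program

Order and requirement costs can be negative in illegal states. We first show that a policy cannot exploit this. Define

$$
\operatorname{viol}(m)=\sum_{i\prec i'}\bigl[(u_i-u_{i'})^++(\lambda u_{i'}-u_i)^+\bigr].
$$

This is zero in legal states and at least $(1-\lambda)\min_iu_i$ in illegal states. Let $R_t^+$ be the requirement cost in round $t$ with every $\omega_{j,q}$ replaced by its positive part.

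**Lemma A.3.** *From a legal state, the total discounted order and requirement costs of any policy are at least*

$$
\sum_{t\ge0}\delta^t\left(\frac{H}{1-\lambda}\operatorname{viol}(m^{(t+1)})+R_t^+\right).
$$

*Proof.* Fix $i\prec i'$ and let $b=m_i-m_{i'}$. Define

$$
\Psi=\begin{cases}u_{i'}\sum_{q=1}^{b}(\lambda-\lambda^q),&b\ge1,\\[2pt]u_i\sum_{q=0}^{-b}(1-\lambda^q),&b\le0.\end{cases}
$$

Then $\Psi$ vanishes for $b\in\{0,1\}$ and is at least this pair's contribution to $\operatorname{viol}$. The pair's order cost, divided by $K$, is at least the change $\Delta\Psi$:

| Move | Cost divided by $K$ | $\Delta\Psi$ |
|---|---|---|
| Show $i$, $b\ge1$ | $u_{i'}(1-\lambda^b)$ | $=\lambda u_{i'}(1-\lambda^b)$ |
| Show $i'$, $b\ge1$ | $-u_{i'}(\lambda-\lambda^b)$ | $\le-u_{i'}(\lambda-\lambda^b)$ |
| Show $i'$, $b\le0$ | $u_i(1-\lambda^{1-b})$ | $=u_i(1-\lambda^{1-b})$ |
| Show $i$, $b\le0$ | $-u_i(1-\lambda^{-b})$ | $\le-u_i(1-\lambda^{-b})$ |

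Since $\Psi_0=0$ and $\Psi_t$ grows at most linearly,

$$
\sum_t\delta^t(\Psi_{t+1}-\Psi_t)=(1-\delta)\sum_t\delta^t\Psi_{t+1}.
$$

Summing over pairs, the order costs total at least $(1-\delta)K\sum_t\delta^t\operatorname{viol}(m^{(t+1)})$.

The negative parts of the forms $\omega_{j,q}$ are distinct terms of $\operatorname{viol}$. Hence the requirement cost in round $t$ is at least $R_t^+-C_R\operatorname{viol}(m^{(t)})$. The result follows from $\operatorname{viol}(m^{(0)})=0$ and the choice of $K$. ∎

**Lazy schedules.** Fix an order of control features. A *lazy schedule* turns each ring, before each control feature, only as far as that feature requires. By induction, any legal schedule that uses this order and meets all requirements has ring positions at least as large at each control feature. It therefore shows each control feature no earlier than a lazy schedule does. If the times agree, so do the ring positions.

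Start block $p\le P$ with all positions divisible by $3$. Call the order $d_p,c_p$ *early* and the order $c_p,d_p$ *late*. Counting rounds from zero, lazy schedules behave as follows.

| Order | Time of $d_p$ | Time of $c_p$ | Start of padding | Turns | Toll |
|---|---|---|---|---|---|
| Early | $2$ | $D+4$ | $3D+5$ | $6$ for ring $i_p$, $3$ for the others | No |
| Late | $2D+1$ | $D$ | $3D+2$ | $3$ for every ring | Yes |

If the padding continued forever, the late reward would exceed the early reward by

$$
\lambda^s(r_0-r)(\delta^2-\delta^{2D+1})=\lambda^s\theta. \tag{4}
$$

**The intended run.** Choose an integer $s_0\ge\max_jX_j/2$ from the program's initial values. Start with all control counts equal to $s_0$ and with $N_j=Ls_0-3X_j$. The *intended run* is lazy and uses the early order exactly when $X_{j_p}>0$. After $p$ blocks of sweep $s$, for $0\le p\le P$, it satisfies

$$
N_j=Ls+3(p-X_j). \tag{5}
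$$

Indeed, the table shows that block $p$ executes line $p$. Block $P+1$ advances each gate by at most six turns, to the position representing $-1$. Finally, $Ls+3(P-X_j)=L(s+1)-3(X_j+2)$, which accounts for adding $2$. Thus one sweep executes one pass.

A *checkpoint* is the initial state, or a state of the intended run just after a padding feature or the second member of a pair. At a checkpoint in sweep $s$, we have $3Ps\le N_j\le L(s+1)$. Hence (3) applies, and every $u_i\ge\lambda^{s+1}$.

**Lemma A.4.** *At a checkpoint in sweep $s$, suppose that $N_Z\ge Ls$ or that the stop feature is unavailable. Every optimal policy then reaches the next checkpoint by a lazy schedule, without showing $o$.*

*Proof.* Restart time at the checkpoint and measure costs in units of $\lambda^s$. Rewards and the negative part of the stopping cost contribute at least $-C$ per round.

*Step 1: the first $\ell$ rounds obey the rules.* Suppose that within these rounds a policy enters an illegal state, fails a requirement, or shows $o$. During this period every $u_i\ge\lambda^{s+\ell+1}$. The first such event contributes at least $H(\delta\lambda)^{\ell+1}$, either to the bound in Lemma A.3 or through the term $Hu_f$. The total cost is then at least $1-\theta\gamma/8$. Turning one ring forever costs at most $\theta\gamma/8$, so this policy is not optimal.

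*Step 2: reduce to comparing two lazy schedules.* Consider the remaining padding of the current block, followed by the next block with its padding extended forever. Let $A_E$ and $A_L$ be the rewards of the lazy schedules for this list, using the early and late orders respectively. Set them equal if the next block has no pair. By (4), $0\le A_L-A_E\le\theta$, and the difference is exactly $\theta$ if the pair comes next.

This list contains every control feature that can legally appear in the first $\ell$ rounds. Put $\chi=\theta\gamma/4$, which bounds the perturbation plus all gains after those rounds. By Step 1 and Lemma A.3, an optimal policy that uses order $O\in\{E,L\}$ has cost at least

$$
-A_O+(\text{reward lost by delay})+(\text{toll paid in the first $\ell$ rounds})-\chi. \tag{6}
$$

If the first $\ell$ rounds do not determine the order, either choice of $O$ is valid. Conversely, following a lazy schedule for $\ell$ rounds and then turning one ring forever costs at most $-A_O+(\text{its toll})+\chi$. In particular, the optimal cost is at most $-A_E+\chi$.

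*Step 3: there is no delay.* One or two control features lead to the next checkpoint, and their lazy times are at most $6D<\ell$. Delaying either loses reward at least $g$. By (6), the cost would then be at least $-A_E-\theta+g-\chi$. This exceeds $-A_E+\chi$, so these features appear at their lazy times and ring positions.

*Step 4: the order is correct.* Suppose the pair of block $p$ comes next. By (5), the discounted toll of the late lazy schedule is

$$
\theta\,\frac{\zeta(3p-1-3X_{j_p})}{\zeta(3p-2)}.
$$

If $X_{j_p}>0$, this is at least $\theta(1+\gamma)$ by (2). The late order then costs at least $-A_E+\theta\gamma-\chi>-A_E+\chi$, so the policy uses the early order.

If $X_{j_p}\le0$, the toll is at most $\theta(1-\gamma)$. The late order then achieves cost at most $-A_E-\theta\gamma+\chi<-A_E-\chi$. By (6), the early order is not optimal. ∎

**Proof of Theorem 3.1.** The task does not depend on $w$, and the initial errors are rational and computable from $w$. During the first $\tau$ sweeps, Lemma A.2 and (5) give $N_Z\ge Ls$. By Lemma A.4, every optimal policy follows the intended run through these sweeps and does not show $o$. If $\tau=\infty$, it shows every control feature infinitely often, so it never commits.

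Suppose $\tau<\infty$. We first show that no optimal policy avoids $o$ entirely. Such a policy would also be optimal when $o$ is unavailable, so it would follow the intended run forever. At the start of sweep $s$, Lemma A.3 shows that its remaining cost is at least $-\lambda^s(C/(1-\delta)+1)$. Showing $o$ forever instead costs at most

$$
\lambda^s\left(\frac{H-\zeta(-3X_Z)}{1-\delta}+1\right).
$$

This is eventually smaller because $X_Z\to\infty$, a contradiction.

Now suppose an optimal policy shows features other than $o$ infinitely often. Showing $o$ leaves all errors unchanged. Deleting its occurrences therefore gives a policy whose actions all attain the Bellman minimum and which avoids $o$. We have just ruled this out. Hence every optimal policy commits to $\{o\}$, and it does so only after the first $\tau$ sweeps. ∎

### A.5 Realizing Quadratic Costs with Weak Correlation

A *menu* has finitely many registers $j$, each with an error $e_j$ and a rational offset $b_j$. It also has finitely many actions $A$. Each action has a pair $R_A$ of registers, a rational offset $b_A$, and a rational vector $g_A$ that is indexed by registers and vanishes on $R_A$. Taking $A$ costs

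$$
\sum_{j\in R_A}(b_j+e_j)^2+(b_A+g_A^\top e)^2 \tag{7}
$$

and multiplies the errors in $R_A$ by $\lambda$. One action may also have a rational *rebate* $c$ subtracted from its cost.

Let $n$ be one plus the total number of registers and actions, and set $\nu=\varepsilon/(100n)$.

**Lemma A.5.** *Suppose all $|g_{Aj}|\le\nu/4$. One can compute a rational task with $\|\Sigma-I\|\le\varepsilon$, having one feature per register, one per action, and one further feature $h$. Fixed rational errors can be assigned to the non-register features so that, for $k=3$ and all initial register errors in $[0,1]$, the optimal policies are exactly the optimal menu policies. Action $A$ corresponds to $R_A\cup\{A\}$, and its loss is its menu cost plus a common rational constant. The matrix $\Sigma$ does not depend on the rebate.*

*Proof.* Action features have zero error, and $h$ has a large rational error $T$. Registers have unit variance and are mutually uncorrelated. Set

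$$
\Sigma_{AA}=1+2\nu^2,\qquad\Sigma_{AA'}=\nu\ \ (A\ne A'),\qquad
\Sigma_{Aj}=\begin{cases}-\nu,&j\in R_A,\\g_{Aj},&j\notin R_A,\end{cases}
$$

$$
\Sigma_{hh}=1,\qquad\Sigma_{jh}=b_j/T,\qquad\Sigma_{Ah}=\Bigl(b_A-\nu\sum_{j\in R_A}b_j\Bigr)/T.
$$

For large $T$, every entry of $\Sigma-I$ has magnitude at most $\nu$. Hence $\|\Sigma-I\|\le\varepsilon$, and $\Sigma$ is positive definite.

For $S=R_A\cup\{A\}$, the Schur complement of the register block is $1$. Thus, for any vector $q$,

$$
q_S^\top\Sigma_{SS}^{-1}q_S=\sum_{j\in R_A}q_j^2+\Bigl(q_A+\nu\sum_{j\in R_A}q_j\Bigr)^2. \tag{8}
$$

Substituting $q=\Sigma e$ gives exactly (7).

For a large rational $Y$, put $Y'=(1+2\nu)Y$ and define $a=\Sigma^{-1}v$ as follows. Set $v_h=0$ and $v_j=Y$ for registers. Set $v_A=Y+c/(4Y')$ for the rebated action and $v_A=Y-c/(4Y')$ for all others, taking $c=0$ if there is no rebate. By (8), the term $v_S^\top\Sigma_{SS}^{-1}v_S$ is the same for all menu sets, except that it is larger by exactly $c$ for the rebated one.

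It remains to exclude the other sets. We compare the limits of $v_S^\top\Sigma_{SS}^{-1}v_S/Y^2$ as $Y\to\infty$. For a menu set, the limit is $2+(1+2\nu)^2\ge3+4\nu$.

In any other triple without $h$, the three pairwise covariances sum to at least $-5\nu/4$. Write $\Sigma_{SS}=I+E$, where $\|E\|\le3\nu$. Since $\|\Sigma_{SS}^{-1}-I+E\|\le10\nu^2$, the limit is at most $3+5\nu/2+30\nu^2<3+4\nu$.

Every remaining set has at most two features other than $h$, so its limit is at most $2/(1-3\nu)<3$. The error term in (1) is bounded independently of $Y$. The exclusion principle therefore rules out all non-menu sets for large $Y$. ∎

### A.6 Making All Valid Computations Tie

A *counter system* has counters $X_1,\ldots,X_d\in\mathbb Z$ and finitely many instructions. Instruction $i$ tests that all counters in a set $Z_i$ are zero, adds $\Delta_i\in\{-1,0,1\}^d$, and earns a reward $r_i\in\{0,1\}$. We always allow copies of an *idle* instruction with no test, update, or reward. A *run* is an infinite instruction sequence that passes all its tests.

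**Lemma A.6.** *For every counter system there are a menu and rational constants $\beta\in(0,1)$ and $\mu>0$ with the following properties. The menu satisfies the hypothesis of Lemma A.5, even if $n$ is increased by one. From initial counters in $\mathbb N^d$, one can compute rational initial errors and a rational $J_0\ge0$, with each counter affecting only one error, such that:*

1. *Optimal policies correspond bijectively to the runs maximizing $\sum_s\beta^sr_{i_s}$, and none of them commits.*
2. *The optimal cost is $J_0-\mu\max\sum_s\beta^sr_{i_s}$.*
3. *Each instruction has an action that is used once whenever that instruction is executed, and never otherwise.*

*Proof.* Let $D=d+1$, and choose a large integer $P\ge19D+2$. Add idle copies until the instructions are indexed by $\mathbb Z/P\mathbb Z$. The registers are:

- $P$ *flags*, with errors $f_q$ initially equal to $1$ and offsets $-1$;
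- *data registers* $0,\ldots,d$, with zero offsets and initial errors $e_0=\eta$ and $e_j=\eta\lambda^{X_j}$, for a small rational $\eta>0$;
- two *dummy registers*, with zero errors and offsets.

All actions have offset zero.

**Routines.** Instruction $i$ is implemented by a *routine* of $P$ actions, at positions $p=0,\ldots,P-1$. The action at position $p$ shows flag $i+p$ and one other register. During positions $P-1-3D,\ldots,P-2$, data register $j$ is shown $n_{ij}$ times, where $n_{i0}=2$ and $n_{ij}=2+\Delta_{ij}$ for $j\ge1$. At every other opportunity, the second register is a dummy. After $s$ routines,

$$
f_q=\lambda^s,\qquad e_0=\eta\lambda^{2s},\qquad e_j=e_0\lambda^{X_j}\le\eta\lambda^s. \tag{9}
$$

Each form $g_A^\top e$ will be the sum of a *data form* and a small multiple of a *guard*, which is a linear form in the flag errors.

**Data forms.** Measure errors and discounting from the start of a routine. Showing the data registers costs $\sum_jC_{ij}e_j^2$, where $0\le C_{ij}\le\bar C:=3\delta^{P-1-3D}$. Put $W=2\bar C/(1-\delta)$ and $\gamma=\bar C(1-\lambda)^2$, and define

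$$
Q_i(e)=\sum_{j=0}^d\bigl[W(1-\delta^P\lambda^{2n_{ij}})-C_{ij}\bigr]e_j^2-\gamma r_ie_0^2+W\sum_{j\in Z_i}(e_j-e_0)^2.
$$

After combining the two terms in $e_0^2$, this is a combination of at most $2D$ squares with rational coefficients in $[0,W]$. By Lagrange's theorem, each coefficient is a sum of four rational squares. Assign the resulting rational linear forms to positions $p=2,4,\ldots,16D$, multiplying the form at position $p$ by $\delta^{-p/2}$. These are the data forms, and all others are zero.

Their discounted squares sum to $Q_i(e)$, and their coefficients have magnitude at most $\delta^{-8D}\sqrt W$. This bound decreases exponentially in $P$, while $n=O(P^2)$. Fix $P$ so that it is at most $\nu/4$, where $\nu$ is computed with one extra action.

Let $V(e)=W\sum_{j=0}^de_j^2$, and let $e'$ be the data errors after the routine. The routine's total data cost is exactly

$$
V(e)-\delta^PV(e')+W\sum_{j\in Z_i}(e_j-e_0)^2-\gamma r_ie_0^2. \tag{10}
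$$

**Guards.** For $1\le p\le P-2$, let $F=\{i,\ldots,i+p-1\}$. Position $p$ of routine $i$ has its own action, with guard

$$
\frac1\lambda\operatorname*{avg}_{q\in F}f_q-\operatorname*{avg}_{q\notin F\cup\{i+p\}}f_q.
$$

Positions $0$ and $P-1$ share one action for each flag $q$, with guard

$$
f_{q+1}-\operatorname*{avg}_{q'\notin\{q,q+1\}}f_{q'}.
$$

We multiply every guard by $\kappa=\lambda\nu/4$, so all coefficients satisfy Lemma A.5. No form involves a register shown by its own action.

Suppose every flag error is $\lambda^s$ or $\lambda^{s+1}$, and call the latter flags *used*. Consider an action whose flag is unused. A guard of the first kind vanishes exactly when the used flags form $F$. A guard of the second kind vanishes exactly when none or all of the other flags are used. A nonzero guard has magnitude at least $(1-\lambda)\lambda^s/P$.

A nonempty proper cyclic interval determines its starting point. Therefore, along a sequence of routines, an action with an unused flag and a zero guard must continue the current routine, or start a new one if the previous routine is complete.

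**Optimal policies consist of routines.** Showing a flag whose count is $m$ costs $(1-\lambda^m)^2$, which increases strictly with $m$. Always choosing a least-shown flag minimizes every finite partial sum of flag costs. The discounted flag cost is $(1-\delta)\sum_{T\ge1}\delta^{T-1}\Phi_T$, where $\Phi_T$ is the sum of the first $T$ flag costs. Routines therefore minimize it.

Consider a first departure from routines, after $s$ complete ones. Let $\Phi$ be the minimum remaining discounted flag cost. By (9), continuing with routines costs at most $\Phi+\eta^2\lambda^{2s}/(1-\delta)$.

If the departing action shows a used flag, its flag cost exceeds the minimum by at least $(1-\lambda)^2\lambda^s$. The remaining cost is then at least

$$
\Phi+(1-\delta)(1-\lambda)^2\lambda^s.
$$

Otherwise its guard is nonzero. Its data form has magnitude at most $\eta\lambda^s$, so for small $\eta$ the remaining cost is at least

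$$
\Phi+\bigl(\kappa(1-\lambda)/P-\eta\bigr)^2\lambda^{2s}.
$$

One sufficiently small $\eta$ makes both departures suboptimal for every $s$ and all initial counters.

**Optimal routines form reward-maximizing runs.** By (10), a routine sequence $(i_s)$ costs

$$
J_0+\sum_{s\ge0}\delta^{Ps}\Bigl[W\sum_{j\in Z_{i_s}}(e_j-e_0)^2-\gamma r_{i_s}e_0^2\Bigr],
$$

where errors are evaluated at the start of routine $s$, and

$$
J_0=V(e^{(0)})+\sum_{t\ge0}\delta^t\bigl(1-\lambda^{\lfloor t/P\rfloor}\bigr)^2
$$

is rational. By (9), a failed zero test costs at least $W(1-\lambda)^2e_0^2$. All rewards from that routine onward are worth at most $\gamma e_0^2/(1-\delta)$, which is half as much. Idling forever is therefore better than failing a test.

Finally, a run costs $J_0-\mu\sum_s\beta^sr_{i_s}$, with $\mu=\gamma\eta^2$ and $\beta=\delta^P\lambda^4$. Routines cycle through all flags, so these policies never commit. The action at position $1$ identifies the instruction. ∎

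### A.7 Universality and Undecidability

Counter systems can have finite control: use one counter per control state, equal to $0$ for the current state and $1$ otherwise. They can also simulate a counter machine's nonzero branch by a standard transfer argument. With an auxiliary counter $X'=0$:

1. Decrement $X$.
2. Repeat $(X,X')\leftarrow(X-1,X'+1)$ any number of times, then test $X=0$.
3. Repeat the reverse update any number of times, then test $X'=0$.

This procedure can be completed exactly when $X$ was positive. Apart from idling, it can then be completed in only one way, and its net effect is one decrement. Thus every completed simulation step is correct and has a determined duration, excluding idle instructions.

**Proof of Proposition 4.1.** Existence was shown in Appendix A.1. Compute an upper bound $\bar L$ on all reachable one-round losses. List each prefix of length $T$ whose discounted loss exceeds the minimum over such prefixes by more than $\bar L\delta^T/(1-\delta)$. An optimal policy has no listed prefix. Every suboptimal policy has one, since prefix losses converge uniformly to $J$. ∎

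**Proof of Theorem 4.2.** Let $w$ encode the algorithm that lists the forbidden prefixes of $\mathcal C$. Call a string of length $l$ *allowed* if none of its prefixes is listed within $l$ steps. This property is decidable, and a sequence lies in $\mathcal C$ exactly when all its nonempty prefixes are allowed. Encode $b_1\cdots b_l$ by $\sum_ib_i2^{i-1}$.

Our counter system simulates one deterministic counter machine that issues commands on input $w$. The commands act on a separate counter $X$ and a bit $b$ stored in finite control. Both start at zero, and the deterministic machine never reads them. For $l=1,2,\ldots$, it issues the following commands.

1. Choose $b\in\{0,1\}$.
2. Add $b$ to $X$ a total of $2^{l-1}$ times, and then set $b=0$.
3. For $q=0,\ldots,2^l-1$, do the following. If $q$ encodes an allowed string of length $l$, offer a choice between skipping and the instruction "test $X=0$ and set $b=1$." Then decrement $X$.
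4. Increment $X$ a total of $2^l$ times.
5. Require $b=1$, earn a reward, and set $b=0$.

Each elementary command takes one instruction, whichever choice is made. No other instruction earns a reward. We use the same two instructions for Step 1 in every stage.

At the start of Step 3, $X$ encodes the bits chosen so far. Stage $l$ can therefore be completed exactly when this string is allowed, and then the choices in Step 3 are unique. The $l$th reward cannot occur before a time $t_l$ that is independent of all choices. If it occurs, it occurs at time $t_l$ exactly when the run has not idled.

The runs that earn every reward at its earliest time thus correspond bijectively to $\mathcal C$. Since $\mathcal C$ is nonempty, they are exactly the reward-maximizing runs. Apply Lemmas A.6 and A.5, and mark the action features that identify the two instructions in Step 1. The task is fixed, and $w$ affects only the initial error of its input counter. ∎

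**Proof of Theorem 5.1.** Simulate $U$ by a counter system whose only rewarded instruction is enabled in the halting state. Let $J_m$ be the optimal cost of the menu from Lemma A.6. Then $J_m<J_0$ if $U$ halts on $w$, and $J_m=J_0$ otherwise. Every action of this menu has cost in $[0,3]$.

Add an action $O$ that shows the two dummy registers and costs

$$
\Bigl(b-\kappa\sum_qf_q\Bigr)^2-c,\qquad c=(b-\kappa P)^2-(1-\delta)J_0.
$$

Here $c$ is the rebate, and $b$ is a rational number with $2(b-\kappa P)\kappa(1-\lambda)>3/(1-\delta)$.

Initially, $O$ costs $(1-\delta)J_0\ge0$ and leaves all errors unchanged. After any flag has been shown, it costs more than $3/(1-\delta)$, so no optimal policy uses it then. The optimal cost of the enlarged menu is therefore $\min\{J_0,J_m\}=J_m$.

If $U$ does not halt, repeating $O$ is optimal and no policy costs less than $J_0$. If $U$ halts, then $J_m<J_0$ and any initial use of $O$ is strictly suboptimal. In that case no optimal policy commits, by Lemma A.6.

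Apply Lemma A.5. The input $w$ affects only the initial errors and the rebate, so $\Sigma$ is fixed. Take the threshold to be $J_0$ plus the discounted sum of the common constant in that lemma. Each of the three questions then decides whether $U$ halts on $w$. ∎
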